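# Limits of the Hierarchical Approach to Overall Objective Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berger, Bernardo and Sun (2015) recommend hierarchical priors as overall objective priors for many normal means and for large multinomial tables. For normal means, their prior removes Stein's inconsistency for the sum of squares. We ask for which other averages $m^{-1}\sum\phi(\lambda_i)$ of the parameters this can be done by a regular hierarchy with finitely many hyperparameters, even one designed for the purpose. For normal means, a hierarchy closed under changes of scale can be consistent at all bounded configurations only if $\phi$ is quadratic. Without closure under scaling, the same holds for hierarchies with finite moments if $\phi$ is a polynomial or if the grand mean is estimated consistently. For multinomials with bounded expected counts, and hierarchies of normalized independent weights with finite moments, the only nontrivial possibility is the expected proportion of empty cells. Both exceptions are attained. It follows that the two-group reference prior for the $\ell_p$ norm of normal means is itself strongly inconsistent for every $1\le p<\infty$ other than $2$.

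## 1 Introduction

### 1.1 The problem

An overall objective prior is meant to serve for many quantities of interest at once. For exchangeable parameters $\lambda_1,\dots,\lambda_m$, Berger, Bernardo and Sun (2015), henceforth BBS, build one in two stages. They choose a parametric class of proper priors, and then give its index a reference prior. A minimal requirement on the result is that, as $m\to\infty$, the posterior of a quantity such as
$$T_\phi=\frac1m\sum_{i=1}^m\phi(\lambda_i)$$
should not concentrate at a wrong value. Throughout, $\phi$ is continuous with at most polynomial growth, and we write $Gf=\int f\,dG$.

**Example 1.1. Multi-normal means.** Let $x_i\sim N(\mu_i,1)$ independently, with $\lambda_i=\mu_i$. Under a constant prior, the posterior of $m^{-1}\sum\mu_i^2$ overshoots by $2$ (Stein, 1959). The BBS prior takes $\mu_i\sim N(0,\tau^2)$ with $\pi(\tau^2)\propto(1+\tau^2)^{-1}$, and removes this error.

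**Example 1.2. Multinomial distribution.** Let $x\sim\mathrm{Mu}(n;\theta_1,\dots,\theta_m)$, with $\lambda_i=n\theta_i$. BBS use the Dirichlet class $\mathrm{Di}(\alpha,\dots,\alpha)$ and the reference prior for $\alpha$. Up to known constants, $\phi=\lambda\log\lambda$ gives the entropy and $\phi=\lambda^2$ gives Simpson's index. The choice $\phi=e^{-\lambda}$ gives, asymptotically, the expected proportion of empty cells.

A *configuration* is a uniformly bounded array of true values $(\lambda_{m,i})_{i\le m}$ whose empirical distributions converge weakly to some $H$. In the multinomial case we require $H\ne\delta_0$, so that $n/m$ has a positive limit, which may be any positive number. Subject to this, every compactly supported $H$ occurs.

**Definition 1.** A sequence of priors *protects* $\phi$ if, at every configuration, the posterior of $T_\phi$ concentrates in probability at the true limit $H\phi$. It is *strongly inconsistent* for $\phi$ if, at some configuration, this posterior concentrates at a different constant.

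In the second case, equal-tailed credible intervals of any fixed level have coverage tending to zero. One might hope to protect any chosen $\phi$ by adding hyperparameters or changing the shape of the first stage. Our goal is to determine when this is possible.

### 1.2 Background

#### 1.2.1 Reference and shrinkage priors

The repair of Stein's example was an early success of reference analysis (Bernardo, 1979). Bhadra et al. (2016) propose horseshoe hierarchies as default priors for nonlinear functions of normal means, although their simulations show underestimation of the sum of squares for dense signals. Mixtures of symmetric Dirichlet priors are widely used for entropy (Nemenman et al., 2002). In discussing BBS, Rousseau (2015) notes that a single hyperparameter limits flexibility, and that priors on large models may need to be targeted to the functional of interest.

#### 1.2.2 Misspecified hierarchical models

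Fixed parameters need not resemble a sample from the first stage, so the marginal model is misspecified in the sense of Berk (1966). Arellano and Bonhomme (2009) show that posterior averages are nevertheless consistent when the information per parameter grows.

The closest work to ours is Bonhomme and Weidner (2022). With fixed information per parameter, they show that posterior averages minimize the worst-case error under local misspecification. They observe that this error is generally nonzero, and that a normal first stage gives a consistent mean and variance. They take the first stage as given. We let it vary and ask when the error can be removed.

#### 1.2.3 Finite-dimensional filters

Our main tool is that operators tangent to a finite-dimensional family of distributions form a Lie algebra. This idea is used in nonlinear filtering to prove that finite-dimensional filters do not exist (Hazewinkel et al., 1983).

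### 1.3 Main results

The results concern hierarchies that are regular in the sense of Section 2.1. The first-stage class is fixed and has any finite dimension. The hyperprior may depend on $m$.

1. For normal means, only quadratic $\phi$ can be protected by a hierarchy closed under scaling. For other hierarchies with finite moments, the same holds if $\phi$ is a polynomial or if the grand mean is protected (Theorem 3.1).
2. Among pure scale hierarchies, the normal one is the only one that protects the sum of squares (Corollary 3.1).
3. The two-group reference prior for $\|\mu\|_p$, with $1\le p<\infty$ and $p\ne2$, is strongly inconsistent for its own parameter of interest (Corollary 3.2).
4. For multinomial hierarchies of normalized independent weights with finite moments, only linear combinations of $1$, $\lambda$ and $e^{-\lambda}$ can be protected. The BBS hierarchical prior is strongly inconsistent for every non-affine $\phi$ (Theorem 4.1 and Example 4.1).

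### 1.4 Outline of the paper

Section 2 derives a necessary condition for protection. Sections 3 and 4 solve it for the two models. Section 5 discusses the consequences and what remains open.

## 2 A necessary condition for consistency

### 2.1 Regular hierarchies

Let $p(x\mid\lambda)$ be the $N(\lambda,1)$ density or the Poisson mass function. In the Poisson case, integrals over $x$ are sums. Put
$$Kh(\lambda)=\int h(x)p(x\mid\lambda)\,dx,\qquad p_G(x)=\int p(x\mid\lambda)\,G(d\lambda),$$
and let $E_G[\,\cdot\mid x]$ denote posterior expectation under the prior $G$.

A *hierarchy* takes the $\lambda_i$ independent with law $G_a$ given $a\in A$, where $a\mapsto G_a$ is weakly continuous. It gives $a$ a possibly improper prior $\pi_m$. We abbreviate $p_{G_a}$ and $E_{G_a}$ to $p_a$ and $E_a$, and always assume the following.

**(H)** Every nonempty open $B\subset A$ has $\pi_m(B)\ge e^{-o(m)}$. For some $r\ge0$, the integral $\int\prod_{i\le r}p_a(x_i)\,\pi_m(da)$ is at most $e^{o(m)}$, uniformly over some nonempty open set of $r$-tuples.

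Any fixed proper hyperprior with full support satisfies (H) with $r=0$. The hyperprior of Example 1.1 satisfies it with $r=1$.

For the multinomial, we consider priors $\theta_i=w_i/\sum_jw_j$. The weights $w_i\ge0$ are independent with a common law indexed by $\alpha$, and $\alpha$ has a proper prior $\pi_m$. The event $\sum_j w_j=0$ is discarded. Gamma weights give the Dirichlet class, and lognormal weights give a logistic normal class.

These priors reduce to Poisson hierarchies in the standard way. Let $a=(\alpha,u)$, let $G_a$ be the law of $uw_1$, and use the hyperprior $\pi_m(d\alpha)\,du/u$. The second part of (H) holds with $r=1$ and $x_1=1$. Under the Poisson posterior, $S=u\sum_j w_j$ is $\mathrm{Ga}(n,1)$ and independent of $\theta$, and $\theta$ has exactly its multinomial posterior. The Poisson means are $S\theta_i$.

**Definition 2.** A hierarchy is *regular* if $A$ is open in $\mathbb R^k$ and the following hold.

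- **(R1)** The map $a\mapsto G_a$ is a homeomorphism onto its image.
- **(R2)** The function $\ell_a(x)=\log p_a(x)$ is finite and $C^\infty$ in $a$. Each derivative is polynomially bounded in $x$, locally uniformly in $a$.
- **(R3)** Near each $a_0$, $\ell_a$ and its first two derivatives are dominated by a $p_{a_0}$-integrable function. With $s_a=\nabla\ell_a$, the information $\int s_as_a^{\top}p_a=-\int\nabla^2\ell_a\,p_a$ is nonsingular.

It has *finite moments* if each absolute moment of $G_a$ is locally bounded in $a$.

These are the usual conditions for likelihood asymptotics in the marginal model. They cover normal, Laplace, exponential power, Student and horseshoe scale families, as well as gamma and lognormal weights. The $G_a$ need not have densities.

### 2.2 The limit of the posterior

Let $\mathcal G$ be the closure of $\{G_a\}$ in the compact space of subprobability measures with the vague topology. Put $J_H(G)=\int p_H\log p_G$. The next result follows the method of Kiefer and Wolfowitz (1956) and Berk (1966), and does not require regularity.

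**Proposition 2.1.** *Suppose $J_H$ attains a finite maximum on $\mathcal G$ at a unique point $G^*$, which is a probability measure. At any configuration with limit $H$, the posterior of $T_\phi$ concentrates at*
$$t^*=\int E_{G^*}[\phi\mid x]\,p_H(x)\,dx .$$
*In the normal model, the posterior probability of $|T_\phi-t^*|>\epsilon$ is $o_P(1/m)$.*

*Proof.* The empirical law $P_m$ of the data converges in probability to $p_H$, weakly and with all moments. For the multinomial, this holds because pairs of counts are asymptotically independent Poisson variables with bounded moments. By passing to subsequences we may treat the convergence as deterministic.

The function $p_G(x)\le1$ is jointly continuous. Hence $(P,G)\mapsto\int\log p_G\,dP$ is upper semicontinuous, being the decreasing limit of the continuous functions $\int\max(\log p_G,-L)\,dP$. For closed $F\subset\mathcal G$ and $P_j\to P$ weakly, it follows that
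$$\limsup_j\,\max_{G\in F}\int\log p_G\,dP_j\le\max_{G\in F}\int\log p_G\,dP. \tag{1}$$

On a small compact neighborhood $N$ of $G^*$, the mass of some fixed compact interval is bounded below. In the Poisson case the interval can be chosen to exclude $0$. Thus $p_G(x)\ge e^{-C(1+x^2)}$ on $N$. Both kernels satisfy $p(x\mid\lambda)\le e^{1+|x|-|\lambda|/2}$, so $E_G[e^{|\lambda|/2}\mid x]\le e^{C'(1+x^2)}$. Therefore
$$E_G[\,|\lambda|^q\mid x]\le C_q(1+x^2)^q,\qquad G\in N,\quad q\ge1. \tag{2}$$
Both $\log p_G(x)$ and $E_G[\phi\mid x]$ are thus jointly continuous and polynomially bounded for $G\in N$. Their $P_m$-averages converge uniformly on $N$ to continuous limits.

Let $U\subset N$ be an open neighborhood of $G^*$. Eventually the data contain an $r$-tuple from the open set in (H). Applying (1) to the remaining observations, the integrated likelihood over $\{a:G_a\notin U\}$ is at most $\exp\{m(J_H(G^*)-2\delta)+o(m)\}$ for some $\delta>0$. Integration over a sufficiently small neighborhood of $G^*$ gives at least $\exp\{m(J_H(G^*)-\delta)-o(m)\}$. The posterior probability of $G_a\notin U$ is therefore exponentially small.

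Given $a$ with $G_a\in U$, the $\lambda_i$ are independent under the posterior. If $U$ is small, the mean of $T_\phi$ is eventually within $\epsilon/2$ of $t^*$. Its fourth central moment is $O(m^{-2})$ by (2). This proves the result for both kernels.

For the multinomial we must replace $S\theta_i$ by $n\theta_i$. This does not change the limit, since $S/n\to1$ and every $m^{-1}\sum(S\theta_i)^q$ is bounded in posterior probability. ∎

### 2.3 The score condition

Let $V_a$ be the vector space of functions $\phi=K\psi$, with $\psi$ continuous and polynomially bounded, such that
$$\psi(x)-E_a[\phi\mid x]=c\cdot s_a(x)\quad\text{for some }c\in\mathbb R^k\text{ and all }x. \tag{3}$$
Such a $\phi$ extends to an entire function, and it determines $\psi$ by completeness. Put $V=\bigcap_aV_a$.

**Proposition 2.2.** *A regular hierarchy is strongly inconsistent for every $\phi\notin V$.*

*Proof.* Suppose it is not strongly inconsistent for $\phi$, and fix $a_0$.

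*Step 1: configurations with an interior maximizer.* Let $U$ be uniform on $[1,2]$, and put
$$H_j=(1-j^{-1})\,G_{a_0}(\,\cdot\mid|\lambda|\le j)+j^{-1}U .$$
Then $p_{H_j}\to p_{a_0}$, and $p_{H_j}\le2p_{a_0}+p_U$ for large $j$. By (R2) and (R3), the functions $a\mapsto J_{H_j}(G_a)$ converge in $C^2$ on a small closed ball $B$ about $a_0$. The limit has a negative definite Hessian on $B$ and is maximized at $a_0$.

By (R1), the closure $F$ of $\{G_a:a\notin\operatorname{int}B\}$ does not contain $G_{a_0}$. Since mixtures are identifiable, $\max_FJ_{G_{a_0}}<J_{G_{a_0}}(G_{a_0})$. By (1), for large $j$ the law $H=H_j$ satisfies
$$\nabla^2_aJ_H(G_a)\text{ is negative definite on }B,\qquad\max_FJ_H<J_H(G_{a_0}). \tag{4}$$
Thus $J_{H_j}$ has a unique maximizer $G_{a_j}$ on $\mathcal G$, with $a_j\in\operatorname{int}B$, and $a_j\to a_0$.

*Step 2: perturbations that keep the maximizer.* Fix a large $j$ and write $a=a_j$. Put $R=\phi-KE_a[\phi\mid\cdot\,]$, and let $W$ be the span of $1$ and the components of $Ks_a$. Members of $W$ are analytic, so they are determined by their values on $[1,2]$. For any $\lambda_0$ there is therefore $v\in W$ such that $\nu=\delta_{\lambda_0}-v\,U$ annihilates $W$.

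For small $\epsilon>0$, $H=H_j+\epsilon\nu$ is a compactly supported probability measure. It satisfies (4), again by (1). Also $H(Ks_a)=H_j(Ks_a)=0$, so its unique maximizer is still $G_a$. Proposition 2.1 now gives $HR=H_jR=0$, and hence $R(\lambda_0)=\int Rv\,dU$.

The right side is the value at $\lambda_0$ of the $L^2(U)$ projection of $R$ onto $W$. Since $\lambda_0$ was arbitrary, $R=c_0+c\cdot Ks_a$. Integration against $H_j$ gives $c_0=0$.

*Step 3: passage to the limit.* The function $\psi=E_{a_j}[\phi\mid\cdot\,]+c\cdot s_{a_j}$ is polynomially bounded, by (2) and (R2), and $K\psi=\phi$. By completeness it does not depend on $j$ or $a_0$. Let $j\to\infty$. The components of $s_{a_0}$ are linearly independent, so the coefficients converge and (3) holds at $a_0$. ∎

The next bound uses the classical argument that a posterior mean cannot be unbiased (see Bickel and Blackwell, 1967).

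**Proposition 2.3.** *For a regular hierarchy with finite moments, $\dim V_a\le k+1$.*

*Proof.* The map $\phi\mapsto c$ is linear. If $c=0$, then $\psi=E[\phi\mid x]$ and $\phi=E[\psi\mid\lambda]$ under the joint law. Hence $E\psi^2=E\phi\psi=E\phi^2$, so $\psi(x)=\phi(\lambda)$ almost surely. This forces $\psi$, and therefore $\phi$, to be constant. ∎

This bound leaves room for $k$ freely chosen quantities. The stronger obstruction is that (3) must hold for all $a$ with the same $\psi$.

### 2.4 Tangent operators

Let $\mathcal F$ be a complex vector space of functions such that $a\mapsto G_af$ is smooth for every $f\in\mathcal F$. Let $\mathcal T_a$ be the span of the $k$ functionals $f\mapsto\partial G_af/\partial a_j$. A linear map $X:\mathcal F\to\mathcal F$ is *tangent at $a$* if the functional $G_aX$ lies in $\mathcal T_a$. Let $A_0$ be the nonempty open set on which $\dim\mathcal T_a$ is maximal.

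**Proposition 2.4.** *If $X$ is tangent on $A_0$, then locally there is a smooth vector field $v_X$ such that $G_a(Xf)=v_X\cdot\nabla G_af$ for all $f$. The operators tangent on $A_0$ form a Lie algebra.*

*Proof.* Locally choose $f_1,\dots,f_\rho$ with independent gradients $\nabla G_af_l$, where $\rho=\dim\mathcal T_a$. Solve the required equations smoothly for these $\rho$ functions. Every other gradient is a linear combination of theirs, and by tangency some vector solves the equations for all $f$. Hence the smooth solution does too.

Regarding vector fields as derivations, $G_a(XYf)=v_Xv_YG_af$. Thus $[X,Y]$ is represented by the vector field $[v_X,v_Y]$. ∎

## 3 Multi-normal means

### 3.1 Only quadratics can be protected

A hierarchy is *closed under scaling* if, for every $a$ and every $0<b\le1$, the law of $b\mu$ under $G_a$ is some $G_{a_b}$.

**Theorem 3.1.** *Let $\phi$ not be a polynomial of degree at most two. A regular hierarchy is strongly inconsistent for $\phi$ in each of the following cases:*

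- *(a) it is closed under scaling;*
- *(b) it has finite moments and $\phi$ is a polynomial;*
- *(c) it has finite moments and protects the grand mean $m^{-1}\sum\mu_i$.*

*Conversely, the hierarchy $N(\beta,\tau^2)$ protects all polynomials of degree at most two.*

*Proof.* By Proposition 2.2, it suffices to show in each case that a given $\phi\in V$ is a polynomial of degree at most two.

Let $\mathcal F$ consist of the functions $f(\mu)=\int e^{i\xi\mu}u(\xi)\,d\xi$ with $u\in C_c^\infty$. Each equals $Kh$, where $h(x)=\int e^{i\xi x+\xi^2/2}u(\xi)\,d\xi$ is a Schwartz function. Thus $G_af=\int hp_a$ is smooth in $a$. Independence of the scores gives $\dim\mathcal T_a=k$ everywhere.

Multiplying by $hp_a$ and integrating shows that (3) is equivalent to $G_aL_\phi\in\mathcal T_a$, where
$$L_\phi f(\mu)=K(h\psi)(\mu)-\phi(\mu)f(\mu)=\int e^{i\xi\mu}\{\phi(\mu+i\xi)-\phi(\mu)\}\,u(\xi)\,d\xi. \tag{5}$$
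The function $L_\phi f$ is bounded and continuous. For polynomial $\phi$,
$$L_\phi=\sum_{j\ge1}\frac{\phi^{(j)}(\mu)}{j!}\,\partial^j, \tag{6}$$
which maps $\mathcal F$ into itself.

A *multiplier* is an operator that replaces $u(\xi)$ by $Q(\xi)u(\xi)$, with $Q$ entire. The characteristic function of $G_a$ is nonzero near the origin, so linearly independent multipliers $X$ give linearly independent functionals $G_aX$. Hence
$$\text{at most $k$ linearly independent multipliers are tangent.} \tag{7}$$

*Case (a).* Put $D_bf(\mu)=f(b\mu)$, so that $G_{a_b}=G_aD_b$. The map $a\mapsto a_b$ is continuous by (R1). It is smooth because $k$ of the functions $G_af$ serve as local coordinates. The chain rule and equality of dimensions give
$$\mathcal T_{a_b}=\mathcal T_aD_b. \tag{8}$$

For fixed $a$ and $b$, the functionals $G_{a_{b\rho}}L_\phi D_{1/\rho}$, $0<\rho\le1$, therefore all lie in the $k$-dimensional space $\mathcal T_{a_b}$. As $b\to0$ we have $G_{a_{b\rho}}\to\delta_0$, so by (5) they converge pointwise to
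$$f\mapsto\int\{\phi(i\xi/\rho)-\phi(0)\}\,u(\xi)\,d\xi .$$
Pointwise limits preserve the vanishing of determinants. The functions $\phi(\cdot/\rho)-\phi(0)$ thus span at most $k$ dimensions. Since the powers $\rho^{-l}$ are linearly independent, $\phi-\phi(0)$ has at most $k$ nonzero Taylor coefficients. So $\phi$ is a polynomial, say of degree $d\ge1$.

By (8), $D_bL_\phi D_b^{-1}$ is tangent. In (6), the monomial $\mu^l$ contributes terms $\mu^{l-j}\partial^j$, and conjugation multiplies these by $b^{l-2j}$. The lowest power is $b^{-d}$, attained only at $l=j=d$. Multiplying by $b^d$ and letting $b\to0$ shows that $\partial^d$ is tangent.

The part of $L_\phi$ of highest degree in $\mu$ is a nonzero multiple of $\mu^{d-1}\partial$. Since $[\partial^r,\mu]=r\partial^{r-1}$, taking $d-1$ successive commutators of $L_\phi$ with $\partial^r$ gives a nonzero multiple of
$$\partial^{\,1+(d-1)(r-1)}.$$
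If $d\ge3$ and $r\ge2$, this exponent exceeds $r$. Starting from $r=d$, Proposition 2.4 produces infinitely many tangent powers of $\partial$, contradicting (7).

*Case (b).* Suppose $\phi$ has degree $d\ge3$. We may take its leading coefficient to be positive. Let $G_t$, $0\le t\le\delta$, follow an integral curve of $v_{L_\phi}$, so that
$$G_tf-G_0f=\int_0^tG_s(L_\phi f)\,ds .$$
Since moments are bounded along the curve, this identity extends to all $C^d$ functions with polynomially bounded derivatives. To see this, multiply by a cutoff and convolve with an approximate identity in $\mathcal F$.

Move the origin so that $G_0(0,\infty)>0$, and take $f=\mu_+^r$. There is $c>0$ such that, for all large integers $r$,
$$L_\phi f=\sum_{j=1}^d\binom rj\phi^{(j)}(\mu)\,\mu_+^{r-j}\ \ge\ c\,\big(r\mu_+^{r+d-2}+r^d\mu_+^{r-d}\big)\ \ge\ c\,r^{5/4}\mu_+^{r+1/2}.$$
For the first inequality, choose $M$ beyond which every $\phi^{(j)}(\mu)$ exceeds a positive multiple of $\mu^{d-j}$. On $(0,M]$, the term $j=d$ has order $r^d\mu^{r-d}$, while the other terms and $r\mu^{r+d-2}$ are $O(r^{d-1}\mu^{r-d})$. For the second inequality, use the first summand when $\mu\ge\sqrt r$ and the second otherwise.

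Put $N_r(t)=(G_t\mu_+^r)^{1/r}$. Jensen's inequality gives $N_r'\ge cr^{1/4}N_r^{3/2}$. Since $N_r$ is finite on $[0,\delta]$,
$$\delta\le\frac{2}{cr^{1/4}N_r(0)^{1/2}}\le\frac{2}{cr^{1/4}N_1(0)^{1/2}} .$$
Letting $r\to\infty$ gives a contradiction.

*Case (c).* Here $L_\mu=\partial$ is tangent. Along its local flow $a(t)$, characteristic functions satisfy $\partial_t\hat G=i\xi\hat G$. Hence $G_{a(t)}=G_a\tau_t$, where $\tau_tf=f(\cdot+t)$. As in (8), $\mathcal T_{a(t)}=\mathcal T_a\tau_t$. Since $\tau_tL_\phi\tau_{-t}=L_{\tau_t\phi}$, all sufficiently small translates of $\phi$ lie in $V_a$.

By Proposition 2.3, these translates span a finite-dimensional space. By analyticity in $t$, that space contains every translate. Thus the span $W$ of all translates is finite-dimensional and lies in $V$.

The space $W$ is closed under differentiation, so it consists of exponential polynomials. Polynomial growth makes the exponents purely imaginary. If $\phi$ is a polynomial, case (b) applies. Otherwise the complexification of $W$ contains $e^{\pm i\omega\mu}$ for some real $\omega\ne0$. By (5), the corresponding tangent operators preserve $\mathcal F$ and act on $e_\xi=e^{i\xi\mu}$ by
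$$L_\pm e_\xi=(e^{\mp\omega\xi}-1)\,e_{\xi\pm\omega}.$$

If $Xe_\xi=\gamma(\xi)e_{\xi+\omega}$, then $[L_-,X]$ is the multiplier $\eta(\xi)-\eta(\xi-\omega)$, where
$$\eta(\xi)=\gamma(\xi)\,(e^{\omega(\xi+\omega)}-1).$$
Put $z=e^{\omega\xi}$. A shift of $\xi$ by $\omega$ multiplies $z$ by $e^{\omega^2}>1$. Hence $[L_-,L_+]$ is a Laurent polynomial in $z$ of top degree one. Likewise, if a multiplier $Q$ is a Laurent polynomial of top degree $j\ge1$, then $[L_-,[Q,L_+]]$ has top degree $j+1$. This contradicts (7).

*The converse.* For the normal hierarchy, $G^*$ is the possibly degenerate normal law with the mean and variance of $H$. If $\phi$ is quadratic, so is $E_{G^*}[\phi\mid x]$. Its expectations under $p_H$ and $p_{G^*}$ agree, and so $t^*=G^*\phi=H\phi$. ∎

**Example 3.1. Multi-normal means (continued).** For the BBS prior, $G^*=N(0,v)$ with $v=H\mu^2$. Put $B=v/(1+v)$. The posterior limits for $\phi=\mu$, $\mu^2$ and $\mu^4$ are
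$$B\,H\mu,\qquad v,\qquad 3v^2+B^4(H\mu^4-3v^2).$$
If every $\mu_i$ is $\pm1$, the posterior of $m^{-1}\sum\mu_i^4$ concentrates at $23/8$ rather than $1$. By Theorem 3.1(b), every regular hierarchy with finite moments has such a failure at some configuration.

### 3.2 Scale hierarchies

**Corollary 3.1.** *Let $\mu_i=\tau w_i$, where the $w_i$ are independent with a fixed law $G$ and $\tau>0$ is the only hyperparameter. If this hierarchy is regular and $G$ is not a centered normal law, it is strongly inconsistent for $m^{-1}\sum\mu_i^2$.*

*Proof.* If $\mu^2\in V$, the proof of case (a) shows that $\partial^2$ is tangent. Thus $Gf''=c\,G(\mu f')$ for all $f\in\mathcal F$, that is, $-\xi^2\hat G=c\,\xi\hat G'$ in the sense of distributions. Since $\hat G$ is continuous and $\hat G(0)=1$, we have $c\ne0$ and $\hat G(\xi)=e^{-\xi^2/(2c)}$. ∎

In particular, Laplace, Student and horseshoe scale hierarchies do not remove Stein's inconsistency.

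### 3.3 The reference prior for a norm

Let $R=\|\mu\|_p$ be the parameter of interest, with $1\le p<\infty$, and treat the nuisance parameters as one group (Berger and Bernardo, 1989). The conditional reference prior given $R$ is normalized surface measure on the level set. The efficient information for $R$ is $|\nabla R|^{-2}$, which is homogeneous of degree zero, so the marginal reference prior for $R$ is constant. By the coarea formula, the reference prior is
$$\pi_R(\mu)\propto|\nabla R|\,R^{1-m}. \tag{9}$$
For $p=2$ this is the familiar $|\mu|^{1-m}$.

**Corollary 3.2.** *For $p\ne2$, the prior (9) is strongly inconsistent for $m^{-1}\sum|\mu_i|^p$.*

*Proof.* We have
$$R^{1-m}\propto\int_0^\infty\prod_{i=1}^m\tau^{-1}e^{-|\mu_i/\tau|^p}\,d\tau .$$
This is a regular scale hierarchy. It satisfies (H) with $r=2$, since $p_\tau(x)\le\min(1,C/\tau)$. By case (a), $|\mu|^p\notin V$. The proof of Proposition 2.2 then supplies a configuration to which Proposition 2.1 applies with $t^*\ne H|\mu|^p$. The posterior mass outside any neighborhood of $t^*$ is $o_P(1/m)$.

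The vector $\nabla R$ has unit dual norm, so $m^{-1/2}\le|\nabla R|\le m^{1/2}$. Inserting this factor in the prior multiplies posterior probabilities by at most $m$. The posterior therefore still concentrates at $t^*$. ∎

## 4 Multinomial problem

### 4.1 Only the proportion of empty cells can be protected

Since $\sum n\theta_i=n$, an affine $\phi$ gives a known constant. Apart from these there is just one possibility.

**Theorem 4.1.** *Consider a multinomial hierarchy of normalized independent weights whose associated Poisson hierarchy is regular with finite moments.*

- *(a) It is strongly inconsistent for every $\phi$ outside the span of $1$, $\lambda$ and $e^{-\lambda}$.*
- *(b) If some $G_a$ has infinite support, it is strongly inconsistent for every non-affine $\phi$.*

*Conversely, Bernoulli$(\alpha)$ weights with $\alpha$ uniform on $(0,1)$ protect the whole span in (a).*

*Proof.* Let $\phi=K\psi\in V$, and take $\mathcal F$ to be the polynomials. Writing $(x)_r$ for the falling factorial, the moments
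$$M_r(a)=G_a\lambda^r=\sum_x(x)_r\,p_a(x)$$
are positive. They are smooth in $a$, by (R2) and local boundedness of moments. We identify a functional with the sequence of its values on $1,\lambda,\lambda^2,\dots$, and write $\Delta$ for the forward difference.

*Step 1: tangent weighted shifts.* Put $\phi_r=K\psi(\cdot+r)$. Multiplying (3) by $(x)_rp_a(x)$ and summing shows that the sequence $\int\lambda^r(\phi_r-\phi_0)\,dG_a$ lies in $\mathcal T_a$.

Apply this at $(\alpha,bu)$ and use $M_r(\alpha,bu)=b^rM_r(\alpha,u)$. For every $b>0$ we obtain
$$\Big(\int\lambda^r\{\phi_r(b\lambda)-\phi_0(b\lambda)\}\,G_a(d\lambda)\Big)_{r\ge0}\in\mathcal T_a .$$
The derivative $\phi_r^{(l)}=K\Delta^l\psi(\cdot+r)$ is polynomially bounded and equals $\Delta^l\psi(r)$ at zero. A finite-dimensional space is closed under coordinatewise limits, so we may differentiate $l$ times at $b=0$. Thus every operator
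$$Y_l\lambda^r=v_l(r)\,\lambda^{r+l},\qquad v_l(r)=\Delta^l\psi(r)-\Delta^l\psi(0),\qquad l\ge0, \tag{10}$$
is tangent on all of $A$.

*Step 2: $\Delta\psi$ takes finitely many values.* If $X\lambda^r=v(r)\lambda^{r+1}$, then $[Y_0,X]-\Delta\psi(0)X$ is the same shift with weight $v(r)v_1(r)$. Starting from $Y_1$, Proposition 2.4 shows that
$$\lambda^r\mapsto P(v_1(r))\,\lambda^{r+1} \tag{11}$$
is tangent on $A_0$ for every polynomial $P$ with $P(0)=0$. The sequences $P(v_1(r))M_{r+1}(a)$ span at most $k$ dimensions, so $v_1$ has at most $k$ distinct nonzero values. Consequently every $\Delta^l\psi$ with $l\ge1$ takes finitely many values.

*Step 3: some $G_a$ has unbounded support.* In this case $M_{r+1}(a)/M_r(a)\to\infty$. Suppose that $k+1$ of the sequences $v_l$, $l\ge1$, are not eventually zero. By (10), they satisfy a nontrivial relation
$$\sum_lc_l\,v_l(r)M_{r+l}(a)=0\quad\text{for all }r.$$
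Let $L$ be the largest index with $c_L\ne0$. Divide by $M_{r+L}(a)$ and let $r\to\infty$ through values with $v_L(r)\ne0$. By Step 2, the last term stays away from zero while the others tend to zero. This is impossible.

For all large $l$, therefore, $\Delta^l\psi(r)=\Delta^l\psi(0)$ for all large $r$. Since $\Delta^{l-1}\psi$ is bounded, this constant is zero. By Newton's formula, $\psi$ is a polynomial. Its increments are bounded, so it is affine.

*Step 4: every $G_a$ has bounded support.* The sets $\{a:G_a[0,D]=1\}$ are closed. By Baire's theorem, one of them contains a ball in $A_0$.

If $v_1\equiv0$, then $\psi$ is affine. Otherwise let $E\subset\{1,2,\dots\}$ be the set on which $v_1$ takes a given nonzero value. Interpolation in (11) shows that $\lambda^r\mapsto1_E(r)\lambda^{r+1}$ is tangent. Follow its vector field inside the ball for $0\le t\le\delta$, obtaining laws $G_t$ with
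$$\frac{d}{dt}M_r(t)=1_E(r)\,M_{r+1}(t).$$
For $\operatorname{Re}z>0$, with integrals over $0<\lambda\le D$, define
$$F_1(z)=\int\lambda^z\,d(G_\delta-G_0),\qquad I(z)=\int_0^\delta\!\!\int\lambda^{z+1}\,dG_t\,dt,\qquad F_2=I-F_1 .$$
At each integer $r\ge1$ we have $I(r)>0$ and $F_1(r)=1_E(r)I(r)$. Thus $D^{-2z}F_1(z)F_2(z)$ is bounded and analytic in the right half-plane, and vanishes at all positive integers. These zeros violate the Blaschke condition, so the product vanishes identically.

Since $E$ is nonempty, $F_1\not\equiv0$. Hence $F_2\equiv0$, and $E=\{1,2,\dots\}$. So $\Delta\psi$ is constant on $r\ge1$, which means
$$\psi(x)=c_0+c_1x+c_2\,1\{x=0\},\qquad\phi(\lambda)=c_0+c_1\lambda+c_2e^{-\lambda}.$$
With Proposition 2.2, Steps 3 and 4 prove (a).

*Step 5: the support must be finite.* If $c_2\ne0$, then $v_l(r)=(-1)^{l+1}c_2$ for $l\ge2$ and $r\ge1$. By (10), the sequences $(M_{r+l}(a))_{r\ge1}$, $2\le l\le k+2$, are linearly dependent for each $a$. So there is a nonzero real polynomial $Q$ with $\int\lambda^{r+2}Q\,dG_a=0$ for all $r\ge1$. Then $\int\lambda^3Q^2\,dG_a=0$, and $G_a$ has finite support. This proves (b).

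*The converse.* Here $G_a=(1-\alpha)\delta_0+\alpha\delta_u$. Put $c=H\lambda$. The criterion $J_H$ splits into a Bernoulli term for the event $x=0$ and a zero-truncated Poisson term. These are uniquely maximized by
$$\alpha(1-e^{-u})=1-p_H(0),\qquad\frac{u}{1-e^{-u}}=\frac{c}{1-p_H(0)} .$$
Jensen's inequality gives $p_H(0)\ge e^{-c}$. Hence $u\ge c$ and $\alpha=c/u\le1$, so the solution $G^*$ belongs to $\mathcal G$.

The function $E_{G^*}[e^{-\lambda}\mid x]$ depends only on whether $x=0$, and $p_{G^*}(0)=p_H(0)$. Therefore $t^*=G^*e^{-\lambda}=p_H(0)=He^{-\lambda}$. ∎

### 4.2 The hierarchical Dirichlet prior

**Example 4.1. Multinomial distribution (continued).** For gamma weights, $p_a$ is negative binomial and the hierarchy is regular with finite moments. The BBS hyperprior depends on $(m,n)$, so we check (H).

That hyperprior is proportional to $\sqrt{I(\alpha)}$, where $I$ is the Dirichlet-multinomial information. The score is
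$$\sum_i\sum_{j<x_i}\frac1{\alpha+j}-\sum_{j<n}\frac1{\alpha+j/m}.$$
Each sum has $n$ terms, all in $[\alpha^{-1}-n\alpha^{-2},\alpha^{-1}]$, so $\sqrt{I(\alpha)}\le n^2/\alpha^2$. Differentiating the score and using $P(x_1>0)\le1/m+n\alpha$ gives $I(\alpha)\le mn/\alpha+2m$. The normalizing constant is thus at most polynomial in $m$.

The integral of $\sqrt I$ over a fixed interval is at least the Hellinger distance between the laws of $x_1$ at its endpoints. These converge to distinct negative binomial laws, so the integral is bounded below. Hence (H) holds.

By Theorem 4.1(b), this prior is strongly inconsistent for every non-affine $\phi$. This includes the entropy, Simpson's index and the expected proportion of empty cells.

## 5 Discussion

The success of hierarchical and reference priors in Stein's example depends on the quantity being quadratic. Under the conditions of Theorem 3.1, no choice of first stage and no finite number of extra hyperparameters extends it to other averages. For multinomial tables, the one nontrivial quantity that can be protected requires weights with finite support, so the Dirichlet class misses it.

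Finite dimension is essential to these conclusions. If the first-stage law is given a fixed proper prior with full weak support, then $G^*=H$ in Proposition 2.1 and every $\phi$ is protected. Consistency of this kind is familiar from compound decision theory (Datta, 1991). The theorems show that, within the classes they cover, leaving finite-dimensional hierarchies is necessary even for a single quantity such as a fourth moment or Simpson's index.

The results establish the existence of bad configurations, but give no lower bound on the size of the error that is uniform over hierarchies. They do not concern inference for an individual $\mu_i$ or $\theta_i$, first-stage classes that change with $m$, or the regime $n/m\to0$. We do not know whether conditions (a)–(c) can be dropped from Theorem 3.1, or whether the moment condition can be dropped from Theorem 4.1.
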